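\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Converse limit theorems for the share of the largest insurance claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let independent and identically distributed positive claims be counted by an independent near mixed Poisson process, whose mixing variable has a Mellin transform without zeros on the imaginary axis. Let $L_s(t)$ be the fraction of the aggregate claim up to time $t$ that is due to the $s$ largest claims. We prove that convergence of the mean $E\{L_s(t)\}$ to a constant $c\in(0,1)$ forces the claim tail to be regularly varying, with an index determined by $c$. This holds for every $c$ if $s\ge1000$, and for $c\le1-(6/7)^s$ if $s\ge7$. No regularity of the claim distribution is assumed. For every $s\ge1$, regular variation also follows if $L_s(t)$ has a limit law with mean in $(0,1)$, or if $E\{1/L_s(t)\}$ has a limit in $(1,\infty)$. The condition on the mixing variable cannot be dropped. The main tool is a maximum principle for a nonlinear integral equation.
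\end{abstract}
\maketitle

\section{Introduction}

The most direct measure of the weight of large claims in a portfolio is the fraction of the total that the $s$ largest claims account for. It is also the fraction ceded under a largest claims reinsurance treaty. For regularly varying claims with tail index larger than one, this fraction and its relatives have nondegenerate limit laws (see Darling \cite{Da52}, Arov and Bobrov \cite{AB60} and LePage et al.\ \cite{LWZ81}). Albrecher, Robert and Teugels \cite{ART14} obtained the joint limits of the sums of large and small claims under near mixed Poisson claim counts, and pointed out that the limiting ratios do not depend on the mixing variable. Regular variation therefore explains why the largest claims take a stable average share of large portfolios. We ask whether any other claim distribution can do the same.

Several converse results are known for ratios involving a single order statistic. Regular variation follows from a nondegenerate limit law for the sum over the maximum (Breiman \cite{Br65}), and from convergence of the mean of that ratio in $(1,\infty)$ (Bingham and Teugels \cite{BT81}). Kevei and Mason \cite{KM14} characterised the convergence in law of a trimmed subordinator divided by its largest remaining jump. See O'Brien \cite{OB80} and Maller and Resnick \cite{MR84} for degenerate limits, Fuchs et al.\ \cite{FJT01} for the sum of squares over the squared sum, and Ladoucette and Teugels \cite{LT07} for a survey. When the denominator is one order statistic, Laplace inversion leads to a linear relation for the quantile function, and Karamata's theory applies. The mean share leads instead to a nonlinear equation that couples all claim sizes. We are not aware of a published converse for a mean share with limit in $(0,1)$, or for a nondegenerate limit law of the share when $s\ge2$.

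Throughout, the claims $X_1,X_2,\ldots$ are independent and positive, with an arbitrary common distribution function $F$. They are independent of the counting process $N(t)$, which is near mixed Poisson (NMP):
\[
N(t)/t\overset{D}{\to}\Theta\quad(t\to\infty),\qquad P(0<\Theta<\infty)=1.
\]
Our converse results require Wiener's condition
\begin{equation}\label{wiener}
E\{\Theta^{i\tau}\}\ne0\qquad\text{for all }\tau\in\mathbb R.
\end{equation}
It holds if $\Theta$ is constant, which includes deterministic sample sizes, and if $\Theta$ is gamma or lognormal. Write $S(t)$ for the sum of the first $N(t)$ claims and $\Lambda_s(t)$ for the sum of the $s$ largest among them, where $s\ge1$ is fixed. The \emph{share} is
\[
L_s(t)=\Lambda_s(t)/S(t),
\]
with $L_s(t)=1$ if $N(t)\le s$. The property that we want to deduce is
\begin{equation}\label{rv}
1-F(x)=x^{-\alpha}\ell(x),\qquad 0<\alpha<1,\quad \ell\text{ slowly varying at infinity}.
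\end{equation}
Put $\gamma=1/\alpha$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit Poisson process. Under \eqref{rv} one has (\cite{LWZ81}, \cite[Section 3]{ART14})
\begin{equation}\label{direct}
L_s(t)\overset{D}{\to}L_{s,\alpha}=\frac{\sum_{k\le s}\Gamma_k^{-\gamma}}{\sum_{k\ge1}\Gamma_k^{-\gamma}}.
\end{equation}
Let $m_s(\alpha)=E\{L_{s,\alpha}\}$ and $r_s(\alpha)=E\{1/L_{s,\alpha}\}\le1/(1-\alpha)$. The identity
\[
1/L_{s,\alpha}-1=\sum_{k>s}\Big(\sum_{j\le s}(\Gamma_k/\Gamma_j)^\gamma\Big)^{-1}
\]
shows that $m_s$ is strictly decreasing and $r_s$ strictly increasing.

Our main result says that $E\{L_s(t)\}\to c\in(0,1)$ implies \eqref{rv}, provided that \eqref{wiener} holds and either $s\ge1000$, or $s\ge7$ and $c\le1-(6/7)^s$. The first step of the proof conditions on an order statistic and applies Karamata's Tauberian theorem, as in \cite{KM14}. We then pass to scaling limits and examine an extremal one. This is a familiar scheme for Mercerian theorems (see \cite[Chapter 5]{BGT87}), and Kevei \cite{Ke26} recently used it for a different nonlinear equation to solve the Dynkin--Lamperti problem. His comparison step rests on a convolution structure that our equation does not have. The new ingredient here is a maximum principle for a suitably averaged local tail index.

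Section \ref{sec2} contains exact formulas for Poisson counts. Section \ref{sec3} states the converse for the mean share, and Section \ref{sec4} gives two converses that hold for all $s$. Section \ref{sec5} concerns condition \eqref{wiener}. The results of these three sections are proved in Section \ref{sec6}, and Section \ref{sec7} lists the cases left open.

\section{Preliminaries}\label{sec2}

A \emph{profile} is a nonincreasing function $Q:(0,\infty)\to[0,\infty)$ that is integrable at infinity and not identically zero. Let $z_Q=\sup\{u:Q(u)>0\}$, and let $L_s^Q(t)$ be the share for the claims $Q(\Gamma_k/t)$, $k\ge1$. The profile of $F$ is $Q(u)=F^{\leftarrow}(1-u)$ for $u<1$ and $Q(u)=0$ for $u\ge1$. For this profile, $L_s^Q(t)$ has the law of $L_s(t)$ under unit Poisson counts. The profile
\[
Q_\alpha(u)=(\gamma-1)u^{-\gamma}
\]
gives $L_{s,\alpha}$ for every $t$. For $0<u<z_Q$ put
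\[
D(u)=\int_u^\infty Q(v)\,dv,\qquad \eps(u)=\frac{uQ(u)}{D(u)},\qquad
T(u)=E\Big\{\frac1{Q(u)+\sum_{i=1}^{s-1}Q(uV_i)}\Big\},
\]
where the $V_i$ are independent and uniform on $(0,1)$. Note that $\eps=-d\log D/d\log u$ almost everywhere, and that $\eps\equiv\gamma-1$ for $Q_\alpha$.

For $\lambda\ge0$ we write $x=Q(u)$, $y=\lambda x$ and
\begin{gather*}
\phi(\lambda)=\int_0^\infty(1-e^{-\lambda Q})\,dv,\qquad
W=\int_0^ue^{-\lambda Q}dv,\qquad \bar x=\frac1W\int_0^uQe^{-\lambda Q}dv,\\
M=\int_u^\infty Qe^{-\lambda Q}dv,\qquad M_2=\int_u^\infty Q^2e^{-\lambda Q}dv,\\
\Psi(\lambda,u)=\phi(\lambda)+W=u+\int_u^\infty(1-e^{-\lambda Q})\,dv .
\end{gather*}
Since $Q$ is nonincreasing,
\begin{equation}\label{basic}
W\le ue^{-y},\quad e^{-y}D(u)\le M\le D(u),\quad M_2\le xM,\quad \bar x\ge x,\quad \phi'=M+\bar xW .
\end{equation}
We have $\partial_\lambda\Psi=M$ and $\partial_u\Psi=e^{-y}$. For $0<z<z_Q$, the \emph{level curve} $\Psi=z$ runs from $(\lambda,u)=(0,z)$ to $(\phi^{-1}(z),0)$ and can be parametrised by either variable. Along it,
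\begin{equation}\label{curve}
W=z-\phi(\lambda),\qquad e^{-y}du=-M\,d\lambda,\qquad \frac{dM}{d\lambda}=xM-M_2\in[0,xM].
\end{equation}
In particular $M\ge D(z)$. If $z$ varies with $\lambda$ fixed, then $u$ increases and $\partial_zM=-x$. The functions differentiated here are locally Lipschitz, and the formulas hold almost everywhere. Integrals without limits are taken along the level curve, over $0<u<z$ or over $0<\lambda<\phi^{-1}(z)$. Define
\[
B(z)=\int W^{s-1}e^{-y}du=\int W^{s-1}M\,d\lambda,\qquad H(z)=\int W^{s-1}d\lambda .
\]
The following formulas use the same conditioning as \cite[Proposition 2.1]{ART14}.

\begin{proposition}\label{formulas}
For every profile and every $t>0$,
\begin{align}
1-E\{L_s^Q(t)\}&=\frac{t^{s+1}}{(s-1)!}\int_0^{z_Q}e^{-tz}B(z)\,dz,\label{f1}\\
E\{1/L_s^Q(t)\}-1&=\frac{t^{s+1}}{(s-1)!}\int_0^{z_Q}e^{-tu}u^{s-1}D(u)T(u)\,du.\label{f2}
\end{align}
\end{proposition}

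\begin{proof}
The variable $\Gamma_s/t$ has density $t^su^{s-1}e^{-tu}/(s-1)!$. Given $\Gamma_s/t=u$, the $s-1$ earlier points form a uniform sample from $(0,u)$, and the later points form an independent Poisson process of rate $t$ on $(u,\infty)$. Hence $S-\Lambda_s$ has conditional mean $tD(u)$, which gives \eqref{f2}. Also
\[
E\{(S-\Lambda_s)e^{-\lambda S}\mid\Gamma_s=tu\}=(W/u)^{s-1}e^{-y}\;tMe^{-t(\Psi-u)} .
\]
Integrate over $\lambda$ and $u$, and substitute $z=\Psi(\lambda,u)$, $dz=M\,d\lambda$, for each fixed $u$. This gives \eqref{f1}.
\end{proof}

\begin{lemma}\label{DH}
For $s\ge3$ and $0<u<z<z_Q$,
\[
D(z)H(z)\le B(z)\le\frac{s-1}{s-2}D(z)H(z),\qquad D(z)H'(z)\le z^{s-1},\qquad H(z)\ge\frac{(z-u)^s}{sD(u)}.
\]
\end{lemma}

\begin{proof}
The first inequality follows from $M\ge D(z)$. Along the curve $x$ is nondecreasing in $\lambda$, and $xW\le\phi'=-dW/d\lambda$. So the integral of $W^{s-1}$ from $\lambda$ to $\phi^{-1}(z)$ is at most $W^{s-1}/((s-1)x)$. By Fubini's theorem and \eqref{curve},
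\[
B-DH=\int W^{s-1}(M-D(z))\,d\lambda\le\int xM\frac{W^{s-1}}{(s-1)x}\,d\lambda=\frac B{s-1}.
\]
Next, $D(z)\le\phi'$ on the curve, so $DH'\le(s-1)\int W^{s-2}\phi'\,d\lambda=z^{s-1}$. The last inequality follows from $\phi(\lambda)\le u+\lambda D(u)$.
\end{proof}

We rescale profiles by $Q^h(u)=hQ(hu)/D(h)$. The functions $\eps(u)$, $B(u)/u^s$ and $D(u)T(u)/u$ for $Q^h$ are those for $Q$ evaluated at $hu$. Given $0<\eps_-\le\eps_+<\infty$, let $\cQ=\cQ(\eps_-,\eps_+)$ be the set of strictly positive profiles with $D(1)=1$ and $\eps_-\le\eps\le\eps_+$. This set is invariant under rescaling, and its members satisfy $Q(0+)=\infty$.

\begin{lemma}\label{compact}
\emph{(a)} Every sequence in $\cQ$ has a subsequence converging pointwise to a member of $\cQ$.

\emph{(b)} Let $Q$ be the profile of $F$, with $\eps\ge\eps_-$ on $(0,1)$ and $\eps\le\eps_+$ near $0$. Then the same holds for every sequence $Q^h$ with $h\downarrow0$. If $Q_\alpha$ is the only limit, then \eqref{rv} holds.

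In both cases the subsequence also converges in $L^1(u,\infty)$ for every $u>0$, and $D$, $T$ and $B$ converge pointwise.
\end{lemma}

\begin{proof}
For profiles in $\cQ$, $D(u)$ lies between $u^{-\eps_-}$ and $u^{-\eps_+}$. Thus $Q=\eps D/u$ is locally bounded away from $0$ and $\infty$, uniformly. The same is eventually true in (b), so Helly's theorem applies. In both cases $D(u)\le u^{-\eps_-}$ for all $u\ge1$, which gives convergence in $L^1(u,\infty)$. Then $\Psi$ converges, and by strict monotonicity so does the solution $\lambda$ of $\Psi(\lambda,u)=z$. Bounded convergence now applies to $T$ and $B$. Finally, $Q^h\to Q_\alpha$ gives $Q(hu)/Q(h)\to u^{-\gamma}$, which is equivalent to \eqref{rv} by \cite[Theorem 1.5.12]{BGT87}.
\end{proof}

\section{The converse for the mean share when $s\ge7$}\label{sec3}

In this section $0<c<1$, and we assume that
\begin{equation}\label{range}
s\ge1000,\qquad\text{or}\qquad s\ge7\ \text{ and }\ c\le1-(6/7)^s .
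\end{equation}

\begin{theorem}\label{main}
Assume \eqref{wiener} and \eqref{range}. Then $E\{L_s(t)\}\to c$ as $t\to\infty$ if and only if \eqref{rv} holds for some $\alpha\in(0,1)$ with $m_s(\alpha)=c$.
\end{theorem}

Under these assumptions, the convergence of one bounded mean thus places $F$ in the domain of attraction of a stable law. It also implies the joint limit law for the large and small claims in \cite[Proposition 3.1]{ART14}, for any fixed number of large claims. The core of the theorem is the following exact statement. By \eqref{f1}, its hypothesis says that the mean share does not depend on $t$.

\begin{proposition}\label{rigid}
Assume \eqref{range}. If $Q\in\cQ(\eps_-,\eps_+)$ satisfies
\begin{equation}\label{eq}
B(z)=(1-c)\,z^s/s\qquad\text{for all }z>0,
\end{equation}
then $Q=Q_\alpha$ for some $\alpha\in(0,1)$, and $m_s(\alpha)=c$.
\end{proposition}

\begin{remark}
The second alternative in \eqref{range} covers $c\le0.66$ for $s=7$ and $c\le1-10^{-6}$ for $s=100$. Lemma \ref{DH} for $Q_\alpha$, with $z=1$ and $u=1/(s+1)$, gives $1-m_s(\alpha)\ge e^{-1}(s+1)^{1-\gamma}$. So all $\alpha\in[1/2,1)$ are covered once $s\ge29$. The constant $1000$ has not been optimised.
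\end{remark}

\section{Converses for the limit law and the reciprocal share when $s\ge1$}\label{sec4}

The reciprocal $S(t)/\Lambda_s(t)$ is linear in the small claims. This makes the maximum principle simpler, and no restriction on $s$ is needed.

\begin{theorem}\label{alls}
Assume \eqref{wiener} and let $s\ge1$. The following are equivalent:
\begin{enumerate}
\item[(i)] \eqref{rv} holds for some $\alpha\in(0,1)$;
\item[(ii)] $L_s(t)\overset{D}{\to}L$ for some $L$ with $0<E\{L\}<1$;
\item[(iii)] $E\{1/L_s(t)\}\to r$ for some $r\in(1,\infty)$.
\end{enumerate}
In that case $L\overset{D}{=}L_{s,\alpha}$ and $r=r_s(\alpha)$.
\end{theorem}

For $s=1$ and a deterministic number of claims, this is the theorem of Breiman \cite{Br65} and of Bingham and Teugels \cite{BT81}.

\section{The role of the mixing variable}\label{sec5}

The direct statement \eqref{direct} holds for every $\Theta$. The converse statements do not, because mixing can average out oscillations of the tail.

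\begin{proposition}\label{counter}
For every $\tau>0$ there is a claim distribution that does not satisfy \eqref{rv} and has the following properties.
\begin{enumerate}
\item[(a)] $E\{1/L_1(t)\}\to2$ for every NMP process with $E\{\Theta^{i\tau}\}=0$.
\item[(b)] For the mixed Poisson process with $\log\Theta$ uniform on $[0,2\pi/\tau]$ and for every $s\ge1$, $L_s(t)$ converges in distribution to a variable with values in $(0,1)$.
\end{enumerate}
\end{proposition}

By (a), condition \eqref{wiener} is necessary as well as sufficient for the case $s=1$ of Theorem \ref{alls}. By (b), it cannot be omitted from either theorem for any $s$.

\section{Proofs}\label{sec6}

We use two classical Tauberian theorems.

\emph{Karamata} (\cite[Theorem 1.7.1$'$]{BGT87}). If $f\ge0$ is nondecreasing and $t^{s+1}\int_0^\infty e^{-tz}f(z)\,dz\to Cs!$ as $t\to\infty$, then $f(z)/z^s\to C$ as $z\downarrow0$.

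\emph{Wiener--Pitt} (\cite[Theorem 9.7]{Ru91}). Let $f$ be bounded and measurable, with $f(v+h)-f(v)\to0$ as $v\to\infty$ and $h\to0$. Let $Y$ have a characteristic function without zeros. If $E\{f(v+Y)\}\to C$ as $v\to\infty$, then $f(v)\to C$. The usual statement requires $Y$ to have a density; adding an independent normal variable to $Y$ removes this requirement.

Let $L^{(n)}$, $\Lambda^{(n)}$ and $S_n$ denote the share, the sum of the $s$ largest claims and the total for the first $n$ claims. Put $R_n=E\{1/L^{(n)}\}$. The first two lemmas remove the counting process and bound $\eps$ from below.

\begin{lemma}\label{demix}
If $\sup_nR_n<\infty$, then $(1/L^{(n)})_n$ is bounded in $L^2$. Under \eqref{wiener}, $E\{L_s(t)\}\to c$ implies $E\{L^{(n)}\}\to c$, and $E\{1/L_s(t)\}\to r<\infty$ implies $R_n\to r$. In either case the same limit holds for unit Poisson counts.
\end{lemma}

\begin{proof}
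By exchangeability $R_n=nE\{X_1/\Lambda^{(n)}\}$, so $R_n/n$ is nonincreasing. Expand $(S_n/\Lambda^{(n)})^2$. The diagonal terms contribute at most $R_n$ to the mean. In a cross term $X_iX_j/(\Lambda^{(n)})^2$, replace the two denominators by those of disjoint subsamples of size $\lfloor n/2\rfloor$ containing $X_i$ and $X_j$ respectively. This gives $E\{(L^{(n)})^{-2}\}\le R_n+9R_{\lfloor n/2\rfloor}^2$, and the first assertion follows.

For $n\le n'$ we have $|L^{(n')}-L^{(n)}|\le(S_{n'}-S_n)/S_{n'}$, and the right side has mean $1-n/n'$. Thus, for Lipschitz $g$, the bounded sequence $a_n=E\{g(L^{(n)})\}$ satisfies
\begin{equation}\label{slow}
a_{n'}-a_n\to0\qquad(n\to\infty,\ n'/n\to1).
\end{equation}
Suppose next that $E\{R_{N(t)}\}\to r<\infty$. Choose $0<\theta_1<\theta_2$ with $P(\theta_1t\le N(t)\le\theta_2t)\ge1/2$ for large $t$. With $t=n/\theta_2$ we get $E\{R_{N(t)}\}\ge R_n\theta_1/(2\theta_2)$, so $R_n$ is bounded. By the $L^2$ bound, $E\{\min(1/L^{(n)},K)\}\to R_n$ uniformly in $n$ as $K\to\infty$. Hence $a_n=R_n$ also satisfies \eqref{slow}.

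For a bounded sequence with \eqref{slow}, put $f(v)=a_{\lceil e^v\rceil}$. Skorokhod's representation of $N(t)/t\to\Theta$ shows that $E\{a_{N(t)}\}-E\{f(\log t+\log\Theta)\}\to0$. By the Wiener--Pitt theorem, $a_n$ has the same limit as $E\{a_{N(t)}\}$. Averaging over a Poisson distribution preserves this limit.
\end{proof}

\begin{lemma}\label{lower}
If $\liminf_nE\{L^{(n)}\}>0$, then the profile of $F$ satisfies $\inf_{(0,1)}\eps>0$, and $\sup_nR_n<\infty$.
\end{lemma}

\begin{proof}
Write $X_i=Q(V_i)$ and suppose that $\eps(u_j)\to0$. Since $\eps(u)\ge u$, we have $u_j\to0$. Fix $\delta>0$ and let $n=\lfloor\delta/u_j\rfloor$. The variable $\sum_{i\le n}X_i1_{\{V_i>u_j\}}/Q(u_j)$ has mean $nu_j/\eps(u_j)\to\infty$, and its variance is at most its mean. So it tends to infinity in probability. With probability at least $1-\delta$, all of $V_1,\ldots,V_n$ exceed $u_j$, and then $\Lambda^{(n)}\le sQ(u_j)$. Thus $\liminf E\{L^{(n)}\}\le\delta$, a contradiction for small $\delta$. Finally, conditioning on $\min_iV_i$ gives, for $n\ge2$,
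\begin{equation}\label{summax}
R_n\le E\Big\{\frac{S_n}{\max_{i\le n}X_i}\Big\}=1+n(n-1)\int_0^1(1-u)^{n-2}\frac{u}{\eps(u)}\,du\le1+\frac1{\inf\eps}.
\end{equation}
This proves the second assertion.
\end{proof}

We shall also have to differentiate integrals along the level curves.

\begin{lemma}\label{leibniz}
Let $Q\in\cQ$, $s\ge2$ and $f=W^{s-1}e^{-y}M^{-1}g(\lambda,u)$. Assume that $g$ is measurable and is $C^1$ in $\lambda\ge0$, and that $|g|+|\partial_\lambda g|$ is bounded by a polynomial in $x$ when $\lambda$ and $u$ are bounded. Then $z\mapsto\int f\,du$ is locally absolutely continuous, with derivative
\[
f(0,z)+\int M^{-1}\partial_\lambda f\,du .
\]
The last integral is continuous in $z$.
\end{lemma}

\begin{proof}
Keep $z$ in a compact subinterval of $(0,\infty)$. On the level curves $\lambda$ is bounded and $M\ge D(z)$. Moreover $\lambda\ge(z-u)/C$ for a constant $C$: use $z-u\le\lambda D(u)$ for $u\ge z/2$, and the monotonicity of $\lambda$ for smaller $u$. Hence $x^je^{-y}$ is bounded for every $j\ge0$. Since $|\partial_\lambda W|\le\phi'$ and $|\partial_\lambda M|\le xM$, we get
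\[
|M^{-1}\partial_\lambda f|\le C'\big(1+\phi'((z-u)/C)\big).
\]
As $\phi'$ is integrable at $0$, these functions of $u$ are uniformly integrable. For fixed $u$ we have $\partial_z\lambda=1/M$. The formula now follows from Fubini's theorem, and the continuity from Vitali's theorem.
\end{proof}

\begin{proof}[Proof of Proposition \ref{rigid}]
Let $\cK$ be the set of all solutions of \eqref{eq} in $\cQ$. It is invariant under rescaling and, by Lemma \ref{compact}, sequentially compact. Put
\[
\omega=(1-c)^{1/s},\qquad \rho=s(1-\omega)/\omega .
\]
By \eqref{range} we are in one of two cases:
\[
\text{Case I: } s\ge7,\ \omega\ge6/7;\qquad\qquad\text{Case II: } s\ge1000,\ \omega<6/7 .
\]
Steps 1--3 give estimates for all members of $\cK$. Steps 4--6 are the maximum principle.

\medskip\noindent\emph{Step 1: every $Q\in\cK$ is continuous.}
Let
\[
B_j=\int W^jM\,d\lambda=\int W^je^{-y}du,\qquad A_j=\int W^jx\,d\lambda=\int W^je^{-y}M^{-1}x\,du .
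\]
These are continuous in $z$ by bounded convergence. From $\partial_zM=-x$ and $M+xW\le\phi'$ we obtain
\begin{equation}\label{Bprime}
B_j'=jB_{j-1}-A_j\qquad(j\ge1).
\end{equation}
In particular $B_{s-2}$ is $C^1$. As $B_{s-1}=B$ and $B'=sB/z$ by \eqref{eq}, the function
\begin{equation}\label{Aid}
A_{s-1}=(s-1)B_{s-2}-sB/z
\end{equation}
is $C^1$. By Lemma \ref{leibniz} with $g=x$, its derivative is almost everywhere $z^{s-1}Q(z)/D(z)$ plus a continuous function. So the monotone function $Q$ has no jumps.

\medskip\noindent\emph{Step 2: bounds for $\eps$ in terms of $s$ and $c$.}
Parametrise the level curve by $W\in(0,z)$ and put $\chi=M/\phi'\in[0,1]$. Then $B_j=\int_0^zW^j\chi\,dW$. Clearly
\[
\int_0^z(\chi-1_{\{W<\omega z\}})\,W^{s-2}(W-\omega z)\,dW\ge0 .
\]
Since $B_{s-1}=(\omega z)^s/s$, this says that $(s-1)B_{s-2}\le(\omega z)^{s-1}$. Hence $A_{s-1}\le\rho B/z$ by \eqref{Aid}. On the other hand, Lemma \ref{DH} gives $A_{s-1}\ge Q(z)H(z)\ge\frac{s-2}{s-1}\eps(z)B/z$. Therefore
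\begin{equation}\label{upper}
\eps\le\frac{s-1}{s-2}\,\rho .
\end{equation}
In Case I we have $\rho\le s/6$, and so
\begin{equation}\label{boundI}
\eps\le(s-1)/4 .
\end{equation}

In Case II we have $\rho>s/6$, so $1/\rho\le0.006$, and we also need a lower bound. The function $h=H^{1/(s-1)}$ is the $L^{s-1}(d\lambda)$ norm of $(z-\phi)^+$, so it is convex. Lemma \ref{DH} and \eqref{eq} give, for $u<z$,
\[
\frac{H(u)}{H(z)}\le\frac{sD(u)H(u)}{(z-u)^s}\le\Big(\frac{\omega u}{z-u}\Big)^s .
\]
Take $u=z(1-\omega)/(1+\omega)$. Then $h(u)/h(z)\le(1-\omega)/2$, and by convexity
\[
\frac{zh'(z)}{h(z)}\ge\frac z{z-u}\Big(1-\frac{h(u)}{h(z)}\Big)\ge1+\frac{(1-\omega)^2}{4\omega}\ge1+\frac\rho{28s}.
\]
Thus $zH'/H\ge s-1+0.035\rho\ge s+0.029\rho$. Using Lemma \ref{DH} and \eqref{eq} again,
\[
\frac{D(ze^{1/\rho})}{D(z)}\le\frac{s-1}{s-2}\,e^{-0.029}\le0.973 .
\]
Since $D(z)-D(ze^{1/\rho})\le z(e^{1/\rho}-1)Q(z)\le1.004\,zQ(z)/\rho$, we find $\eps\ge\eps_0:=0.026\rho$. By \eqref{upper}, $1+\eps\le1.008\rho$. In Case II we therefore have
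\begin{equation}\label{boundII}
\eps\ge\eps_0,\qquad 1+\eps\le40\,\eps_0 .
\end{equation}

\medskip\noindent\emph{Step 3: three inequalities on the curve $z=1$.}
Let $\alpha_0$ be the infimum of $1/(1+\eps(u))$ over $u>0$ and $Q\in\cK$. We claim that there are constants $b\ge0$, $\kappa\ge6$ and $\beta>0$ with
\begin{equation}\label{const}
\frac{s+1}{\kappa\beta(s-2)}\le\frac23
\end{equation}
such that, for every $Q\in\cK$, along the curve $z=1$,
\begin{gather}
(s-1)\bar x-bM\ge\kappa\bar x,\label{C1}\\
\frac{4x}M\le\frac{s-1}W+b,\label{C2}\\
\alpha_0u\,\frac{d\log W}{du}=\alpha_0ue^{-y}\Big(\frac1W+\frac{\bar x}M\Big)\ge\beta.\label{C3}
\end{gather}
The equality in \eqref{C3} follows from \eqref{basic} and \eqref{curve}.

In Case I take $b=0$, $\kappa=s-1$ and $\beta=4/(s+3)$. Then \eqref{C1} is trivial, and \eqref{const} holds because $s\ge7$. By \eqref{basic}, $xW/M\le\eps(u)$ and $ue^{-y}/W\ge1$. So \eqref{boundI} gives \eqref{C2} and \eqref{C3}.

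In Case II take $b=440\eps_0$, $\kappa=s-441$ and $\beta=1/110$, which satisfy \eqref{const}. We use the bounds
\begin{equation}\label{three}
\frac{\bar x}M\ge\frac{\eps_0}u,\qquad \frac xM\le40e\,\eps_0\max(1,y),\qquad W\le\frac{2ue^{-y}}{\eps_0}\ \text{ if }y\ge1 .
\end{equation}
The first follows from $\bar x/M\ge x/D(u)$. For the second, choose $u'\ge u$ with $Q(u')=x':=x/\max(1,y)$. Then $\lambda x'\le1$, so $M\ge D(u')/e$ and
\[
1\le\Psi(\lambda,u')\le u'+D(u')/x'=(1+\eps(u'))D(u')/x'\le40e\,\eps_0M/x' .
\]
For the third, note that $D(v)\ge(u-v)x$ for $v<u$. Hence $Q(v)\ge x\max(1,\eps_0(u-v)/u)$, and integration gives $W\le ue^{-y}(1+1/y)/\eps_0$.

Now \eqref{C1} follows from the first bound in \eqref{three}, since $u\le1$. For $y\le1$ we have $4x/M\le160e\,\eps_0\le b$. For $y\ge1$ we have $4xW/M\le320ye^{1-y}\le s-1$. This proves \eqref{C2}. Finally $\alpha_0\ge1/(40\eps_0)$, so \eqref{C3} follows from the first bound if $y\le1$ and from the third if $y\ge1$.

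\medskip\noindent\emph{Step 4: an extremal solution.}
For $q>0$ let $u_q$ be the length of the interval $\{Q>q\}$. By Step 1, $Q(u_q)=q$. For a function $f$ of $u$, write
\[
\langle f\rangle(u)=\frac1x\int_0^xf(u_q)\,dq,\qquad x=Q(u).
\]
Let $J(u)=uQ(u)+D(u)$. The ratio $D/J=1/(1+\eps)$ is a local version of $\alpha$. We work with its averaged form
\[
a(u)=\frac{D(u)+\frac12\langle D\rangle(u)}{J(u)+\frac12\langle J\rangle(u)}\in\Big[\alpha_0,\frac1{1+\eps_-}\Big].
\]
The averaging will compensate for the small claims, which enter Step 6 with an unfavourable sign. By Fubini's theorem,
\[
x\langle D\rangle=\int_u^\infty Q(x-Q)\,dv,\qquad x\langle J\rangle=\frac{ux^2}2+\int_u^\infty Q\Big(x-\frac Q2\Big)dv .
\]
So $a(1)$ is sequentially continuous on $\cK$ and attains its maximum and its minimum. The value of $a(1)$ for $Q^h$ is the value of $a(h)$ for $Q$. Hence these extremes bound $a(u)$ for all $u>0$ and all $Q\in\cK$.

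Let $\alpha$ be one of the two extremes, and fix $Q\in\cK$ with $a(1)=\alpha$. Put $\sigma=1$ for the maximum and $\sigma=-1$ for the minimum. Define
\[
\zeta=\sigma(\alpha J-D),\qquad \eta=\zeta+\tfrac12\langle\zeta\rangle,\qquad G(x)=\int_0^x\zeta(u_q)\,dq .
\]
By extremality,
\begin{equation}\label{touch}
\eta\ge0\ \text{ on }(0,\infty),\qquad\eta(1)=0 .
\end{equation}
Since $(q^{1/2}G(q))'=q^{1/2}\eta(u_q)$ almost everywhere, $q^{1/2}G(q)$ is nonnegative and nondecreasing. Consequently
\begin{equation}\label{Gfacts}
G\ge0,\qquad\int_0^xG(q)\,dq\le2xG(x),\qquad\zeta^+\le\eta,\qquad\zeta(1)=-\tfrac12\langle\zeta\rangle(1)\le0 .
\end{equation}
The function $\zeta$ is continuous and locally of bounded variation, with
\begin{equation}\label{dzeta}
\sigma\,d\zeta=\alpha v\,dQ+Q\,dv .
\end{equation}
Multiply by $\zeta^+$ and integrate over $(u,1)$. As $\zeta^+(1)=0$, this gives
\[
\alpha\int_u^1v\zeta^+\,|dQ|=\frac\sigma2\zeta^+(u)^2+\int_u^1\zeta^+Q\,dv .
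\]
If $\sigma=1$, then $\zeta^+(u)\le\alpha ux$. If $\sigma=-1$, the first term on the right is nonpositive. In both cases that term is at most $\alpha ux\,\eta(u)/2$. The second term is at most $x\int_u^1\eta\,dv$, and the left side is at least $\alpha u\,(G(x)-G(Q(1)))$. Dividing by $\alpha ux$ and using $x\ge Q(1)$, we obtain
\begin{equation}\label{trade}
\langle\zeta\rangle(u)\le\langle\zeta\rangle(1)+\frac{\eta(u)}2+\frac1{\alpha u}\int_u^1\eta(v)\,dv\qquad(0<u<1).
\end{equation}

\medskip\noindent\emph{Step 5: a linear identity for $\zeta$.}
Define
\[
Z_0(\lambda)=\sigma(\alpha\phi-\lambda\phi'),\qquad
Z_1(\lambda,u)=\sigma\big(\alpha(M+x\Psi)-M-\lambda(xM-M_2)\big),
\]
and
\[
I_1(z)=\int W^{s-1}Z_1\,d\lambda,\qquad I_0(z)=(s-1)\int W^{s-2}MZ_0\,d\lambda .
\]
Using $\phi=z-W$, \eqref{curve} and \eqref{Bprime}, we find
\[
\sigma(I_1-I_0)=\alpha(sB-zB')-\int\frac d{d\lambda}\big(\lambda W^{s-1}M\big)\,d\lambda .
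\]
The first term vanishes by \eqref{eq}. The second vanishes because $\lambda=0$ at one end of the curve and $W=0$ at the other. Thus
\begin{equation}\label{I}
I_1(z)=I_0(z)\qquad\text{for all }z>0 .
\end{equation}

We now express $Z_0$ and $Z_1$ through $\zeta$. For $0\le q\le x$ let $g(q)=x-(x-q)e^{-\lambda q}$. Then
\begin{gather*}
M+x\Psi=ux+\int_u^\infty g(Q)\,dv=-\int_u^\infty vg'(Q)\,dQ,\\
M+\lambda(xM-M_2)=\int_u^\infty Qg'(Q)\,dv .
\end{gather*}
By \eqref{dzeta}, $Z_1=-\int_u^\infty g'(Q)\,d\zeta$. In the same way $Z_0=-\int_0^\infty\lambda e^{-\lambda Q}d\zeta$. Integrate by parts, substitute $q=Q(v)$, and integrate by parts once more. Since $\zeta(v)\to0$ as $v\to\infty$ and $|\zeta(u_q)|\le C(1+q)$, the result is
\begin{align}
Z_0&=\lambda^3\int_0^\infty e^{-\lambda q}G(q)\,dq\ \ge0,\label{Z0}\\
Z_1&=e^{-y}\zeta(u)+2\lambda e^{-y}G(x)+\int_0^x\big(3\lambda^2+\lambda^3(x-q)\big)e^{-\lambda q}G(q)\,dq .\label{Z1}
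\end{align}

\medskip\noindent\emph{Step 6: the maximum principle.}
We apply $d/dz+b$ to both sides of \eqref{I} at $z=1$. Differentiating $I_0$ with $\lambda$ fixed gives
\begin{equation}\label{I0}
I_0'(1)+bI_0(1)=(s-1)\int W^{s-2}MZ_0\Big(\frac{s-2}W+b-\frac xM\Big)d\lambda .
\end{equation}
The bracket is strictly positive by \eqref{C2}. We claim that
\begin{equation}\label{I1}
I_1'(1)+bI_1(1)\le0 .
\end{equation}

Write $I_1=\int wZ_1\,du$ with $w=W^{s-1}e^{-y}/M$, and set
\[
p=-\partial_\lambda\log w-bM=(s-1)\bar x+x-M_2/M-bM .
\]
By \eqref{basic} and \eqref{C1}, $6x\le\kappa\bar x\le p\le s\bar x$. Since $\zeta$ is continuous, Lemma \ref{leibniz} shows that $I_1$ is $C^1$ and that
\[
I_1'(1)+bI_1(1)=\zeta(1)+\int\frac wM(\partial_\lambda Z_1-pZ_1)\,du .
\]
Apply $\partial_\lambda-p$ to the three terms of \eqref{Z1}. The first gives $-(p+x)e^{-y}\zeta$. The second gives $2e^{-y}(1-y-\lambda p)G(x)\le2e^{-y}(1-7y)G(x)$. In the third, the kernel becomes at most $\lambda(6+3y-18y)e^{-\lambda q}\le6\lambda e^{-y}$. By \eqref{Gfacts} its contribution is at most $12ye^{-y}G(x)$. Altogether,
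\[
\partial_\lambda Z_1-pZ_1\le e^{-y}\big(-(p+x)\zeta+2x\langle\zeta\rangle\big).
\]
Introduce the positive integrable weights
\[
k=we^{-y},\qquad\mu=\frac{k(p+x)}M,\qquad\mu_1=\frac{2kx}M\le\frac27\mu .
\]
Insert $\zeta=\eta-\frac12\langle\zeta\rangle$ and then \eqref{trade}. Since $\frac12\mu+\mu_1\le\frac{11}{14}\mu$, we get
\begin{align}
I_1'(1)+bI_1(1)&\le-\tfrac12\langle\zeta\rangle(1)-\int\mu\eta\,du+\int\big(\tfrac12\mu+\mu_1\big)\langle\zeta\rangle\,du\notag\\
&\le\langle\zeta\rangle(1)\Big[\int\mu_1\,du-\frac12\Big(1-\int\mu\,du\Big)\Big]-\int\mu\eta\,du\label{key}\\
&\qquad+\frac{11}{14}\int_0^1\eta(v)\Big(\frac{\mu(v)}2+\int_0^v\frac{\mu(u)}{\alpha u}\,du\Big)dv .\notag
\end{align}

To bound the square bracket, consider $K(z)=\int k\,du=\int W^{s-1}e^{-y}d\lambda$. Lemma \ref{leibniz}, applied to the first form, gives $K'(1)+bK(1)=1-\int\mu\,du$. In the second form $e^{-y}$ is nondecreasing in $z$ for fixed $\lambda$. Hence
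\[
K'(1)\ge(s-1)\int W^{s-2}e^{-y}d\lambda=\int\frac{s-1}W\,k\,du .
\]
By \eqref{C2}, $1-\int\mu\,du\ge\int4kx/M\,du=2\int\mu_1\,du$. So the square bracket in \eqref{key} is nonpositive.

For the last term in \eqref{key}, note that $\kappa\mu_0\le\mu\le(s+1)\mu_0$, where
\[
\mu_0=\frac{k\bar x}M=W^{s-2}\cdot(\bar xW)\,e^{-2y}M^{-2}.
\]
As $u$ increases along the curve, $\lambda$, $y$ and $M$ do not increase, and $\bar xW=\int_0^uQe^{-\lambda Q}dv$ increases. Thus $\mu_0/W^{s-2}$ is nondecreasing in $u$. Write $W(u)$ for the value of $W$ on the curve. By $\alpha\ge\alpha_0$, \eqref{C3} and \eqref{const},
\[
\int_0^v\frac{\mu(u)}{\alpha u}\,du\le\frac{(s+1)\mu(v)}{\kappa W(v)^{s-2}}\int_0^v\frac{W(u)^{s-3}}\beta\,dW(u)\le\frac23\mu(v).
\]
Since $\frac{11}{14}(\frac12+\frac23)=\frac{11}{12}$, the right side of \eqref{key} is at most $-\frac1{12}\int\mu\eta\,du\le0$. This proves \eqref{I1}.

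\medskip\noindent\emph{Step 7: conclusion.}
By \eqref{I}, \eqref{Z0}, \eqref{I0} and \eqref{I1}, $Z_0$ vanishes at some $\lambda>0$. Then \eqref{Z0} gives $G\equiv0$, and hence $Z_0\equiv0$. So $\phi(\lambda)$ is a multiple of $\lambda^\alpha$. Since $\phi(\lambda)/\lambda$ is the Laplace transform of $q\mapsto u_q$ and $D(1)=1$, it follows that $Q=Q_\alpha$. By \eqref{f1} and \eqref{eq}, $m_s(\alpha)=c$.

This holds for both extremes of $a(1)$. As $m_s$ is strictly monotone, the extremes coincide. Every member of $\cK$ is therefore extremal, and equals $Q_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Sufficiency follows from \eqref{direct} and bounded convergence. Suppose that $E\{L_s(t)\}\to c$, and let $Q$ be the profile of $F$. By Lemmas \ref{demix} and \ref{lower}, $E\{L_s^Q(t)\}\to c$ and $\inf_{(0,1)}\eps>0$.

Set $B(z)=0$ for $z\ge1$. For fixed $u$, the integrand $W^{s-1}e^{-y}$ of $B$ is at most $u^{s-1}$ and is nonincreasing in $z$. So $z^s/s-B(z)$ is nonnegative and nondecreasing. By \eqref{f1},
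\[
E\{L_s^Q(t)\}=\frac{t^{s+1}}{(s-1)!}\int_0^\infty e^{-tz}\Big(\frac{z^s}s-B(z)\Big)dz .
\]
Karamata's theorem gives $B(z)\sim(1-c)z^s/s$ as $z\downarrow0$.

By Lemma \ref{DH}, $D(z)H(z)/z^s$ is bounded away from $0$ and $\infty$ near $0$, and $zH'/H\le z^s/(DH)$ is bounded there. Hence $H(2z)/H(z)$ is bounded near $0$, and so is $D(z)/D(2z)$. Since $\eps(2z)\le2D(z)/D(2z)$, the function $\eps$ is bounded near $0$.

Lemma \ref{compact}(b) now applies, and every limit of $Q^h$ as $h\downarrow0$ satisfies \eqref{eq}. By Proposition \ref{rigid}, the only limit is $Q_\alpha$ with $m_s(\alpha)=c$. This gives \eqref{rv}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{alls}]
By \eqref{direct}, (i) implies (ii) with $L=L_{s,\alpha}$. Under (ii), Lemmas \ref{demix} and \ref{lower} show that $1/L_s(t)$ is bounded in $L^2$. So $L>0$ almost surely, and (iii) holds with $r=E\{1/L\}$.

Assume (iii), and let $Q$ be the profile of $F$. By Lemma \ref{demix}, $R_n\to r$ and $E\{1/L_s^Q(t)\}\to r$. As $E\{L^{(n)}\}\ge1/R_n$, Lemma \ref{lower} gives $\inf_{(0,1)}\eps>0$. Put $f(u)=u^{s-1}D(u)T(u)$ for $u<1$ and $f(u)=0$ otherwise. The function $T$ is nondecreasing, and $T\le1/(sQ)$. Hence $f(u')-f(u)\ge-u^{s-1}(u'-u)$ for $u<u'$, so $f(u)+u^s$ is nondecreasing. From \eqref{f2} and Karamata's theorem,
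\[
sD(u)T(u)/u\to r-1\qquad(u\downarrow0).
\]
In particular $\eps\le u/(sDT)$ is bounded near $0$. By Lemma \ref{compact}, the limits of $Q^h$ lie in the set $\cK$ of those profiles in a suitable class $\cQ$ that satisfy
\begin{equation}\label{eq2}
sD(u)T(u)=(r-1)u\qquad\text{for all }u>0 .
\end{equation}
It remains to show that $\cK$ consists of a single $Q_\alpha$. For $s=1$, \eqref{eq2} reads $\eps\equiv1/(r-1)$, and we are done.

Let $s\ge2$. Members of $\cK$ are continuous, since a jump of $Q$ would cause a jump of $T$. The set $\cK$ is sequentially compact and invariant under rescaling. So $\eps(1)=Q(1)$ attains its maximum and its minimum on $\cK$, and these bound $\eps(u)$ for all $u$ and all members. Let $\eps^*$ be either extreme, attained by $Q$. Put $\alpha=1/(1+\eps^*)$ and
\[
\zeta(u)=\alpha uQ(u)-(1-\alpha)D(u)=\alpha D(u)(\eps(u)-\eps^*).
\]
Then $\zeta$ has constant sign, $\zeta(1)=0$ and $d\zeta=\alpha u\,dQ+Q\,du$. Consider
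\[
\Phi(h)=E\Big\{\frac1{\eps^*+\sum_{i=1}^{s-1}Q^h(V_i)}\Big\}=\int_0^\infty e^{-\lambda\eps^*}g(\lambda,h)^{s-1}d\lambda,
\]
where
\[
g(\lambda,h)=\frac1h\int_0^he^{-\lambda hQ(u)/D(h)}du .
\]
If $\eps^*$ is replaced by $Q^h(1)=\eps(h)$, the expectation equals $(r-1)/s$ for every $h$, by \eqref{eq2}. Hence $\Phi$ has an extremum at $h=1$. The function $g$ is $C^1$ in $h$, and near $h=1$ its derivative is bounded uniformly in $\lambda$. Integration by parts gives
\begin{align*}
\partial_hg(\lambda,1)&=e^{-\lambda Q(1)}-\int_0^1e^{-\lambda Q}du-\frac\lambda\alpha\int_0^1Qe^{-\lambda Q}du\\
&=-\frac\lambda\alpha\int_0^1e^{-\lambda Q}d\zeta=\frac\lambda\alpha\int_0^1\zeta\,d\big(e^{-\lambda Q}\big).
\end{align*}
This has the sign of $\zeta$ for every $\lambda$. So $\Phi'(1)=0$ forces $\zeta$ to vanish on the support of $dQ$ in $(0,1]$. That support accumulates at $0$, because $Q(0+)=\infty$. On a complementary interval in $(0,1)$, $\zeta$ would be strictly increasing and would vanish at both ends, which is impossible. Hence $\zeta=0$ on $(0,1]$, and $Q=Q_\alpha$ there.

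The value $T(1)$ depends only on the restriction of $Q$ to $(0,1]$. By \eqref{eq2}, and by \eqref{f2} for $Q_\alpha$, we get $r=r_s(\alpha)$. Since $r_s$ is strictly monotone, the two extremes coincide. Thus $\eps\equiv\gamma-1$ for every member of $\cK$, that is, $\cK=\{Q_\alpha\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
For $u>0$ let
\[
\tilde\eps(u)=\frac1{1+\delta\cos(\tau\log u)},\qquad
\tilde D(u)=\exp\int_u^1\frac{\tilde\eps(v)}v\,dv,\qquad
\tilde Q(u)=\frac{\tilde\eps(u)\tilde D(u)}u .
\]
For small $\delta>0$ the function $\tilde Q$ is decreasing, and $\int_u^\infty\tilde Q\,dv=\tilde D(u)$. Let $F$ be the law of $\tilde Q(V_1)$. Its profile has $D=\tilde D-1$ on $(0,1)$, so $\eps\sim\tilde\eps$ at $0$. Under \eqref{rv}, Karamata's theorem on integrals \cite[Section 1.5.6]{BGT87} would give $\eps(0+)=\gamma-1$. So \eqref{rv} fails.

(a) For $s=1$, the equality in \eqref{summax} gives
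\[
R_n=2+\delta\operatorname{Re}\big(\Gamma(2+i\tau)n^{-i\tau}\big)+o(1).
\]
Hence $E\{R_{N(t)}\}=2+\delta\operatorname{Re}\big(\Gamma(2+i\tau)t^{-i\tau}E\{\Theta^{-i\tau}\}\big)+o(1)\to2$.

(b) Given $\Theta$, the claims are the values $\tilde Q(\Gamma_k/(\Theta t))$ with $\Gamma_k<\Theta t$. The remaining values have a sum with conditional mean $\Theta t$, while $\tilde Q(\Gamma_1/(\Theta t))/t\to\infty$. So $L_s(t)-L_s^{\tilde Q}(\Theta t)\to0$ in probability. Now $\tilde Q(e^{2\pi/\tau}u)$ is a constant multiple of $\tilde Q(u)$. Therefore $L_s^{\tilde Q}(t)$ is periodic in $\log t$ with period $2\pi/\tau$, and the law of $L_s^{\tilde Q}(\Theta t)\in(0,1)$ does not depend on $t$.
\end{proof}

\section{Conclusion}\label{sec7}

Regular variation is usually the starting assumption in the study of large claims. Under Wiener's condition on the mixing variable, it can be recovered from the share of the $s$ largest claims alone. For every $s$, a limit law with mean in $(0,1)$ suffices, and so does a limit in $(1,\infty)$ for the mean of the reciprocal share. For $s\ge1000$, any limit in $(0,1)$ for the mean share suffices, so the whole range $0<\alpha<1$ is characterised by one bounded mean.

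For the mean share we have not settled the cases $s\le6$, which include the maximum over the sum, or the cases $7\le s<1000$ with $c>1-(6/7)^s$. These restrictions come from the inequalities in Steps 2 and 3 of the proof of Proposition \ref{rigid}. We know of no counterexample in these cases.

\begin{thebibliography}{99}
\bibitem{ART14} H. Albrecher, C. Y. Robert and J. L. Teugels. Joint asymptotic distributions of smallest and largest insurance claims. arXiv:1402.6128, 2014.
\bibitem{AB60} D. Z. Arov and A. A. Bobrov. The extreme terms of a sample and their role in the sum of independent variables. \emph{Theory Probab. Appl.} 5 (1960), 377--396.
\bibitem{BGT87} N. H. Bingham, C. M. Goldie and J. L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BT81} N. H. Bingham and J. L. Teugels. Conditions implying domains of attraction. In \emph{Proceedings of the Sixth Conference on Probability Theory (Bra\c{s}ov, 1979)}, 23--34. Bucharest, 1981.
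\bibitem{Br65} L. Breiman. On some limit theorems similar to the arc-sin law. \emph{Teor. Verojatnost. i Primenen.} 10 (1965), 351--360.
\bibitem{Da52} D. A. Darling. The influence of the maximum term in the addition of independent random variables. \emph{Trans. Amer. Math. Soc.} 73 (1952), 95--107.
\bibitem{FJT01} A. Fuchs, A. Joffe and J. L. Teugels. Expectation of the ratio of the sum of squares to the square of the sum: exact and asymptotic results. \emph{Theory Probab. Appl.} 46 (2002), 243--255.
\bibitem{Ke26} P. Kevei. The Dynkin--Lamperti problem. arXiv:2611.37249, 2026.
\bibitem{KM14} P. Kevei and D. M. Mason. The limit distribution of ratios of jumps and sums of jumps of subordinators. \emph{ALEA Lat. Am. J. Probab. Math. Stat.} 11 (2014), 631--642.
\bibitem{LT07} S. A. Ladoucette and J. L. Teugels. Asymptotics for ratios with applications to reinsurance. \emph{Methodol. Comput. Appl. Probab.} 9 (2007), 225--242.
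\bibitem{LWZ81} R. LePage, M. Woodroofe and J. Zinn. Convergence to a stable distribution via order statistics. \emph{Ann. Probab.} 9 (1981), 624--632.
\bibitem{MR84} R. A. Maller and S. I. Resnick. Limiting behaviour of sums and the term of maximum modulus. \emph{Proc. London Math. Soc.} (3) 49 (1984), 385--422.
\bibitem{OB80} G. L. O'Brien. A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} 17 (1980), 539--545.
\bibitem{Ru91} W. Rudin. \emph{Functional Analysis}, 2nd edition. McGraw-Hill, 1991.
\end{thebibliography}
\end{document}
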